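\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{definition*}{Definition}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Majority Dominance: Sharp Thresholds for the Nonparametric Identifiability of Conditional Independence Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matchev and Shyamsundar showed that a bivariate conditional independence mixture model (CIMM) with $C$ components is identifiable only if, in each variate, every component somewhere dominates any \emph{one} other component. They also showed that it is identifiable if every component somewhere dominates \emph{all} the others at once. We ask how many rivals a component really has to dominate. For $C\geq3$, we prove that dominance over any $k$ others guarantees identifiability if and only if $k>C/2$. With $V\geq3$ variates the threshold is $kV\geq C$, so the pairwise condition becomes sufficient at exactly $C$ variates. More generally, we determine all the sufficient combinations $(k_1,\dots,k_V)$. For bivariate models with linearly independent components, we show that the threshold for $k_1+k_2$ is $C+\Theta(\sqrt C)$, and we identify it, to within one, with a classical threshold from group testing. The majority condition is stable: approximate dominance and an approximate fit give approximately correct components, with a linear error bound. As a consequence, we obtain a uniqueness theorem for nonnegative matrix factorizations which uses only the positions of the zeros and needs no anchors in either factor.
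\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Conditional Independence Mixture Models}
Consider a population made of $C$ components, within each of which the variates $x_1,\dots,x_V$ are independent. The distribution of the data is
\begin{equation}
 \P=\sum_{i=1}^C w_i\,f^{(i)}_1\otimes\cdots\otimes f^{(i)}_V\,, \label{eq:cimm}
\end{equation}
where $w_i$ is the weight of component $i$ and $f^{(i)}_v$ is its distribution for the variate $x_v$. The variates may take values in arbitrary measurable spaces, and no parametric form is assumed. Following Ref.~\cite{MS}, we call a choice of the weights and distributions an \emph{instance} of the CIMM. An instance is \emph{identifiable} if every $C$-component instance with the same $\P$ is a relabeling of it.

For $V\geq3$, linear independence of the component distributions in each variate is enough for identifiability \cite{AMR}. For $V=2$ it is not \cite{HZ}, and uniqueness has to come from the nonnegativity of probabilities.

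\subsection{Between Pairwise and Complete Dominance}
In their work on InClass nets \cite{MS}, Matchev and Shyamsundar gave two conditions for the bivariate case. Their necessary condition asks that, for each variate, each component $i$ and each rival $j$, there be a region in which $i$ overwhelms $j$. Their sufficient condition asks for a region in which $i$ overwhelms all $C-1$ rivals simultaneously. For handwritten digits, the first condition asks for images that could be a 3 but could not be an 8. The second asks for images that could be nothing but a 3.

These are the two ends of a scale, on which a component is required to overwhelm any $k$ prescribed rivals. The scale matters whenever no single observation reveals its class, although many observations rule some classes out. Where on this scale does identifiability set in, and how does the answer depend on the number of variates? Theorem~\ref{th:main} answers both questions completely.

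\subsection{Uniqueness of Nonnegative Matrix Factorizations}
For two discrete variates, \eqref{eq:cimm} is a nonnegative matrix factorization (NMF). The sufficient condition of Ref.~\cite{MS} then says that both factors are \emph{separable} \cite{DS}: every component has an \emph{anchor}, i.e., a value which only that component can produce. The necessary condition is the boundary condition of Ref.~\cite{Laurberg}.

The uniqueness criteria known to us that depend on the zero pattern alone require at least one separable factor \cite{DS,Laurberg}. The recent positive scattering criterion of Wang and Yuan \cite{WY} reduces, for matrices, to separability of both factors. The main criterion which dispenses with anchors is the \emph{sufficiently scattered} condition \cite{HSS}, which constrains the numerical values of the entries. Rigidity theory gives local uniqueness, and necessary conditions on the zeros \cite{KK}. Our criterion is global and ignores the values of the nonzero entries. Section~\ref{sec:candidates} exhibits a case it covers in which neither factor is separable and no rescaling makes both factors sufficiently scattered.

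\subsection{Other Related Work}
The two ends of our scale are known in machine learning as mutual and joint irreducibility \cite{SBH,BS}. Tail dominance is used to identify two-component mixtures in Ref.~\cite{JHS}. If the components are only assumed to be distinct in each variate, the number of variates needed is $2C-1$ \cite{TMM,VS}. Vandermeulen and Saitenmacher \cite{VSa} found the sharp bounds for grouped samples along a different scale, that of $k$-wise linear independence.

For $V\geq3$, most of the sufficiency part of Theorem~\ref{th:main} follows by combining the extension \cite{SB} of Kruskal's theorem \cite{Kruskal} with a standard argument about neighborly polytopes \cite{Grunbaum}. These tools do not cover $V=2$, which is our main contribution, or one borderline family with $V\geq3$. There we use Sperner's theorem. Its use for Boolean factorizations goes back to Ref.~\cite{CGP}. The Boolean matrix which arises in our proof records which pairs of sets intersect. In the case of equal set sizes, its Boolean rank was computed in Ref.~\cite{PRS}. What we need is the uniqueness of its optimal Boolean factorization.

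\section{Dominance Profiles}
We write $[C]=\{1,\dots,C\}$, and call a subset of $[C]$ with $k$ elements a $k$-set. The instance under study always has positive weights. Competing instances are unrestricted, and may have zero weights. We write $f^{(i)}_v(A)$ for the probability of an event $A$, and $\alpha^{(i)}_v(x_v)$ for the posterior probability of component $i$ given $x_v$.

\begin{definition*}
Let $1\leq k\leq C-1$. The variate $x_v$ is \textbf{$k$-dominant} if
\begin{equation}
 \esssup\left[\frac{\alpha^{(i)}_v}{\alpha^{(i)}_v+\sum_{j\in R}\alpha^{(j)}_v}\right]=1\qquad\text{for every $k$-set $R$ and every } i\notin R\,, \label{eq:dom}
\end{equation}
with the convention $0/0=0$. An instance has the \textbf{profile} $(k_1,\dots,k_V)$ if each $x_v$ is $k_v$-dominant. A profile is \textbf{sufficient} if every instance which has it is identifiable.
\end{definition*}

A $k$-dominant variate is also $k'$-dominant for $1\leq k'\leq k$. By integrating over the region where the ratio is close to $1$, we see that \eqref{eq:dom} implies that for every $\epsilon>0$ there is an event $A$ with
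\begin{equation}
 f^{(i)}_v(A)>0\,,\qquad f^{(j)}_v(A)\leq\epsilon\,f^{(i)}_v(A)\quad\forall j\in R\,. \label{eq:dom2}
\end{equation}
Conversely, if the ratio is bounded away from $1$, then \eqref{eq:dom2} fails for small $\epsilon$. Thus the property does not depend on the weights. The components outside $R\cup\{i\}$ are not constrained at all, and may be far more abundant in $A$ than component $i$.

In this language, Ref.~\cite{MS} shows that for $V=2$ the profile $(1,1)$ is necessary and the profile $(C-1,C-1)$ is sufficient. This settles the bivariate problem for $C=2$. From now on we assume $C\geq3$.

\section{Identifiability From a Dominance Profile}
Our main result lists all the sufficient profiles. The ``if'' part is proved in Appendix~\ref{app:main}, and the ``only if'' part in Section~\ref{sec:counter}.

\begin{theorem}\label{th:main}
\textbf{(Sufficient profiles)} Let $C\geq3$, $V\geq2$ and $K=k_1+\dots+k_V$. The profile $(k_1,\dots,k_V)$ is sufficient if and only if both of the following hold:
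\begin{align}
 K&\geq\begin{cases}C+1\,,&V=2\,,\\ C\,,&V\geq3\,,\end{cases} \label{eq:total}\\
 K-\max_v k_v&\geq\lfloor C/2\rfloor\,. \label{eq:balance}
\end{align}
\end{theorem}

Condition \eqref{eq:total} says that the variates together must be able to exclude enough rivals. Condition \eqref{eq:balance} says that no single variate may do too much of this work. When all the $k_v$ are equal, the first condition implies the second.

\begin{corollary}\label{cor:equal}
\textbf{(Majority dominance)} The bivariate profile $(k,k)$ is sufficient if and only if $k>C/2$. For $V\geq3$, the profile $(k,\dots,k)$ is sufficient if and only if $kV\geq C$. In particular, pairwise dominance in every variate guarantees identifiability if and only if $V\geq C$.
\end{corollary}

A family of sets is \emph{$k$-cover-free} if no member is contained in the union of at most $k$ other members \cite{KS,EFF}. A variate with finitely many values is $k$-dominant exactly when the supports of its component distributions are $k$-cover-free. Normalizing the columns of two nonnegative matrices therefore gives the following.

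\begin{corollary}\label{cor:nmf}
\textbf{(Uniqueness of NMF)} Let $U_x$ and $U_y$ be nonnegative matrices with $C\geq3$ columns. Suppose that in each of them the supports of the columns are $k$-cover-free, with $k>C/2$. Then $U_xU_y^{\mathsf T}$ has no other nonnegative factorization with $C$ columns, up to permutation and rescaling. The bound on $k$ cannot be lowered.
\end{corollary}

The reason for the threshold $C/2$ is as follows. Label each region of $x$ or $y$ by the set of components that can occur there. A pair of regions has probability zero exactly when its two labels are disjoint. A competing instance assigns its own labels, and has to reproduce this pattern. Under majority dominance, the labels include all the sets of size $\lfloor C/2\rfloor$. By Sperner's theorem, this is as large as a family of incomparable subsets of $[C]$ can be, so the competitor has almost no freedom. The labels of an adjacent size remove what freedom is left.

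\section{Bivariate Case}
In this section we name the variates $x$ and $y$.

\subsection{Instances of Full Rank}
We say that a bivariate instance has \emph{full rank} if the $f^{(i)}_x$ are linearly independent and so are the $f^{(i)}_y$. This is a property of the observed distribution: it says that $\P$ is not a sum of fewer than $C$ products of signed measures. Our counterexample for \eqref{eq:balance} uses a linear dependence, so one might expect that for full-rank instances $k_x+k_y\geq C+1$ is enough. It is not, and the additional amount needed is a classical quantity.

Let $e(C)$ be the largest $d\geq1$ for which there is a $d$-cover-free family of $C$ subsets of a set with $C-1$ points, with $e(C)=0$ if there is none. In group testing, $e(C)$ is the largest number of defectives for which a disjunct design on $C$ items beats testing the items one at a time.

\begin{theorem}\label{th:rank}
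\textbf{(Full-rank threshold)} Let $C\geq3$.
\begin{enumerate}
 \item[(a)] Every full-rank bivariate instance with a profile satisfying $k_x+k_y\geq C+e(C)+1$ is identifiable.
 \item[(b)] There is an unidentifiable full-rank bivariate instance with a profile satisfying $k_x+k_y\geq C+e(C)-1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rank}. The smallest total which guarantees identifiability is thus $C+e(C)$ or $C+e(C)+1$.

Let $T(d)$ be the smallest number of points carrying a $d$-cover-free family with more members than points. Affine planes give $T(q-1)\leq q^2$ for prime powers $q$, and Shangguan and Ge \cite{SG} proved $T(d)\geq\frac{15+\sqrt{33}}{24}d^2$. A cover-free family can be enlarged by adding singletons on new points, so
\begin{equation}
 (1-o(1))\sqrt C\leq e(C)\leq1.08\sqrt C\,.
\end{equation}
Erd\H os, Frankl and F\"uredi \cite{EFF} conjectured that $T(d)=(1+o(1))d^2$, and a recent preprint of Huang and Liu \cite{HL} proves this asymptotic conjecture. With that result, the threshold in Theorem~\ref{th:rank} is $C+(1+o(1))\sqrt C$. Our proofs do not use any of these estimates.

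\subsection{Approximate Dominance and Approximate Fits}
In practice, rivals are made unlikely rather than impossible, and a model is never fitted exactly. The next theorem, proved in Appendix~\ref{app:stable}, shows that majority dominance tolerates both imperfections. For a signed measure we write $\|\mu\|=\sup_A|\mu(A)|$.

\begin{theorem}\label{th:stable}
\textbf{(Stability)} Let $C\geq3$, $k=\lfloor C/2\rfloor+1$ and $\omega,\tau\in(0,1]$. Consider a bivariate instance with all $w_i\geq\omega$. Suppose that for each $t\in\{x,y\}$, each $k$-set $R$ and each $i\notin R$, there is an event $A$ with
\begin{equation}
 f^{(i)}_t(A)\geq\tau\,,\qquad f^{(j)}_t(A)\leq\epsilon\quad\forall j\in R\,. \label{eq:approx}
\end{equation}
Then every $C$-component instance whose distribution $\P'$ satisfies $\|\P-\P'\|\leq\delta$ can be relabeled so that
\begin{equation}
 \max_i\left(|w_i-w'_i|+\|f^{(i)}_x-f'^{(i)}_x\|+\|f^{(i)}_y-f'^{(i)}_y\|\right)\leq\left(\frac{C}{\omega\tau}\right)^{c}(\epsilon+\delta)\,,
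\end{equation}
where $c$ is an absolute constant.
\end{theorem}

The bound does not involve the dimension of the variates or any smoothness. The population cost of an InClass net, plus the mutual information of $x$ and $y$, equals the Kullback--Leibler divergence between the data distribution and the fitted model \cite{MS}. Suppose that this sum is $\Delta$. By Pinsker's inequality we may take $\delta=\sqrt{\Delta/2}$, so the learned components are accurate to order $\epsilon+\sqrt\Delta$.

\section{Examples}

\subsection{Candidate Sets $(V=2,\ C\geq2s+1)$}\label{sec:candidates}
Suppose that, for each variate, every $s$-set of components occurs with positive probability as the exact set of components compatible with the observed value. Both variates are then $(C-s)$-dominant. By Corollary~\ref{cor:equal}, the instance is identifiable as soon as $C\geq2s+1$, whatever the probabilities are. For ten classes of images, it is enough that every set of four classes occurs as a candidate set, even if no image ever narrows the choice further.

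To compare with earlier criteria, take $C=5$. Under component $i$, let $x$ and $y$ be uniform on the four pairs containing $i$, and let the weights be proportional to $(1,5,25,125,625)$. This instance is identifiable, and it has no anchors. Its rescaled factors are $\Gamma\,\mathrm{diag}(t)^{-1}$ and $\Gamma\,\mathrm{diag}(t')^{-1}$, where $\Gamma$ is the incidence matrix of pairs against components, and $t_it'_i\propto1/w_i$.

The sufficiently scattered condition \cite{HSS} requires $\sum_i z_i\geq\|z\|_2$ for every vector $z$ having nonnegative inner product with all the rows of a factor. Rescale and reorder $t$ as $(1,u_1,\dots,u_4)$ with $1\geq u_1\geq\dots\geq u_4>0$. The vector $z=(-1,u_1,\dots,u_4)$ is admissible, and the condition gives $\sum_{i<j}u_iu_j\geq\sum_iu_i$. If $u_3<1/4$, the left side is at most $u_1+u_2+u_4$, which is impossible. Hence four entries of $t$ lie within a factor $4$ of each other, and the same holds for $t'$. Three of the weights would then lie within a factor $16$, which is false. So no rescaling makes both factors sufficiently scattered.

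\subsection{Gaussian Components $(V=2,\ C\leq2D-1)$}
Let $x,y\in\R^D$. In each variate, let the components be Gaussian with a common nonsingular covariance matrix and with means in general position. No mean then lies in the convex hull of $D$ or fewer others. Moving to infinity in a separating direction shows that both variates are $\min(D,C-1)$-dominant. The instance is therefore identifiable among all nonparametric CIMMs whenever $C\leq2D-1$. This includes instances in which one mean lies inside the convex hull of the rest, so that its posterior probability is bounded away from $1$.

\subsection{Unidentifiable Instances}\label{sec:counter}
The following three constructions prove the ``only if'' part of Theorem~\ref{th:main}. All the weights are $1/C$ unless stated otherwise.

\medskip\noindent\textbf{Rotating the components ($K\leq C-1$).}
This is a moment-matching construction of the usual kind (cf.\ Ref.~\cite{VS}). Let $\theta_i=\theta_0+2\pi i/C$. Under component $i$, let $x_v=(t_1,\dots,t_{k_v})\in[0,2\pi)^{k_v}$ have the density
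\begin{equation}
 \prod_{j=1}^{k_v}\frac{1-\cos(t_j-\theta_i)}{2\pi}\,. \label{eq:cardioid}
\end{equation}
At the point $(\theta_j)_{j\in R}$, exactly the densities of the components in $R$ vanish. By continuity, $x_v$ is $k_v$-dominant. The joint density of component $i$ is a trigonometric polynomial of degree at most $K$ in $\theta_i$. Averaging over $i$ removes all the frequencies $1,\dots,C-1$, so $\P$ does not depend on $\theta_0$. The choices $\theta_0=0$ and $\theta_0=\pi/C$ give different instances.

\medskip\noindent\textbf{Complementing the labels ($V=2$, $K=C$).}
Put $s=C-k_x$, so that $C-s=C-k_y$. Under component $i$, let $x$ be a uniformly random $s$-set containing $i$, and let $y$ be a uniformly random $(C-s)$-set containing $i$. This instance has the profile $(k_x,k_y)$, and $\P(S,T)\propto|S\cap T|$. If we replace ``containing $i$'' by ``not containing $i$'', we get a distribution proportional to $|S^c\cap T^c|$. The two distributions coincide because $|S|+|T|=C$. The instances differ: for any $i$ and $j$, some $s$-set contains both or neither, because $C\geq3$.

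\medskip\noindent\textbf{Exploiting a linear dependence ($K-\max_vk_v<\lfloor C/2\rfloor$).}
Let $k_1$ be the largest entry of the profile and put $K'=K-k_1$, so that $2K'+1<C$. Use \eqref{eq:cardioid} for $v\geq2$, and let $g^{(i)}$ be the joint density of these variates under component $i$. The $g^{(i)}$ lie in a space of dimension at most $2K'+1$. Hence $\sum_ic_ig^{(i)}=0$ for some $c\neq0$, and integration gives $\sum_ic_i=0$. Let $f^{(i)}_1=(\delta_0+\delta_i)/2$ on $\{0,\dots,C\}$, where $\delta_i$ is a point mass. Then $x_1$ is $(C-1)$-dominant. For small $\lambda>0$, replacing $w_if^{(i)}_1$ by $w_if^{(i)}_1+\lambda c_i\delta_0$ changes the weights but leaves $\P$ unchanged.

\subsection{The Fano Plane $(V=2,\ C=7)$}
Under component $i$, let $x=i$, and let $y$ be uniform on the $i$-th line of the Fano plane. This instance has full rank and the profile $(6,2)$, whose total is $C+1$. It is not identifiable, because one can equally well use the value of $y$ as the component label. Theorem~\ref{th:rank}(b) generalizes this example.

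\section{Discussion}

\subsection{What the Thresholds Mean}
Theorem~\ref{th:main} is sharp as a statement about profiles. An instance whose profile is not sufficient may still be identifiable because of its numerical values, for example through the sufficiently scattered condition.

The hypotheses are needed for only one of the two instances being compared. If the data are known to come from a $C$-component CIMM, it is therefore enough to verify \eqref{eq:approx} and the bound on the weights for the \emph{fitted} instance. Theorem~\ref{th:stable} then places the true instance close to it. A direct verification involves exponentially many sets $R$, although for $C=10$ there are only $840$ pairs $(i,R)$ per variate.

\subsection{Remaining Questions}
For full-rank instances, we have not classified the individual profiles with $\min(k_x,k_y)<\lfloor C/2\rfloor$ and $C+1\leq k_x+k_y\leq C+e(C)$. Our counterexamples in this range all have $k_x=C-1$. We have also made no attempt to optimize the exponent in Theorem~\ref{th:stable}.

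\section{Summary}
We studied the scale of conditions which joins the necessary and the sufficient condition of Ref.~\cite{MS}. Our results are the following.
\begin{itemize}
 \item Theorem~\ref{th:main} determines every sufficient dominance profile. With equal entries, the threshold is $k>C/2$ for two variates and $kV\geq C$ for three or more.
 \item Corollary~\ref{cor:nmf} gives a sharp uniqueness criterion for NMF in terms of zeros alone, without anchors.
 \item Theorem~\ref{th:rank} shows that, for full-rank bivariate instances, the required total $k_x+k_y$ exceeds $C$ by the group testing threshold $e(C)$, to within one.
 \item Theorem~\ref{th:stable} shows that identification under majority dominance is linearly stable, with polynomial constants.
\end{itemize}

\appendix

\section{Proof of Theorem \ref{th:main}}\label{app:main}
We use three published results.
\begin{itemize}
 \item \textbf{Sperner's theorem and the LYM inequality} \cite{Engel}. A family $\mathcal A$ of pairwise incomparable subsets of $[C]$ satisfies $\sum_{A\in\mathcal A}\binom{C}{|A|}^{-1}\leq1$. If it has $\binom{C}{\lfloor C/2\rfloor}$ members, then it consists of all the $\lfloor C/2\rfloor$-sets or of all the $\lceil C/2\rceil$-sets.
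 \item \textbf{Automorphisms of Johnson graphs} \cite[Theorem 9.1.2]{BCN}. Let $1\leq r\leq C-1$, and call two $r$-sets adjacent if their union has $r+1$ elements. Every automorphism of this graph is induced by a permutation of $[C]$, possibly followed by complementation when $C=2r$.
 \item \textbf{The Kruskal--Sidiropoulos--Bro theorem} \cite{Kruskal,SB}. Let a $V$-way array, $V\geq3$, be a sum of $C$ rank-one terms. Suppose that any $\kappa_v\geq1$ of the $C$ factors in mode $v$ are linearly independent, and that $\sum_v(\kappa_v-1)\geq2C-1$. Then every expression of the array as a sum of at most $C$ rank-one terms consists of the same terms.
\end{itemize}

\subsection{From dominance to exact zeros}
Fix an instance with the profile $(k_1,\dots,k_V)$, and a primed instance with the same $\P$. Let $L_v\subset\R^C\times\R^C$ be the linear span of the pairs
\[
 \Big(\big(f^{(i)}_v(A)\big)_{i\in[C]}\,,\ \big(f'^{(i)}_v(A)\big)_{i\in[C]}\Big)\,,
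\]
as $A$ ranges over all events. Let $L_*$ be the span of the pairs $(b,b')$ with
\begin{equation}
 b_i=w_i\prod_{v\geq2}a_{v,i}\,,\qquad b'_i=w'_i\prod_{v\geq2}a'_{v,i}\,,\qquad(a_v,a'_v)\in L_v\,. \label{eq:products}
\end{equation}
The two instances agree on product events. By multilinearity,
\begin{equation}
 \langle a,b\rangle=\langle a',b'\rangle\qquad\forall\,(a,a')\in L_1\,,\ \forall\,(b,b')\in L_*\,. \label{eq:pairing}
\end{equation}
A \emph{witness} for a set $R$ is a pair $(a,a')$ with nonnegative entries such that $\{i:a_i=0\}=R$. Although \eqref{eq:dom2} only holds in a limit, exact witnesses exist.

\begin{lemma}\label{lem:witness}
The space $L_v$ contains a witness for every $R$ with $|R|\leq k_v$. The space $L_*$ contains a witness for every $R\neq[C]$ with $|R|\leq k_2+\dots+k_V$.
\end{lemma}
\begin{proof}
The nonnegative elements of $L_v$ form a polyhedral cone. Fix $i\notin R$, and project this cone onto the unprimed coordinates in $R\cup\{i\}$. The image is polyhedral, and therefore closed. By \eqref{eq:dom2}, it contains points arbitrarily close to the $i$-th unit vector, so it contains that vector. Summing preimages over $i\notin R$ gives a witness for $R$. For $L_*$, split $R$ into parts of sizes at most $k_2,\dots,k_V$ and use \eqref{eq:products}.
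\end{proof}

\subsection{Two lemmas from linear algebra}
\begin{lemma}\label{lem:span}
Let $Y\subset[C]$ and $s\geq1$, with $|Y|\geq2s-1$. For each $s$-set $S\subset Y$, let $a_S\in\R^Y$ be nonnegative with support exactly $S$. Then the $a_S$ span $\R^Y$. If all their nonzero entries lie in $[\theta,1]$, then
\begin{equation}
 \max_S|\langle z,a_S\rangle|\geq\frac{\theta^2}{2C}\,\|z\|_\infty\qquad\forall z\in\R^Y\,. \label{eq:span}
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from the second by rescaling. We may assume that $z_i=\|z\|_\infty=1$ for some $i$. If all the entries of $z$ are at least $-\theta/(2C)$, then any $S\ni i$ gives $\langle z,a_S\rangle\geq\theta/2$. Otherwise $z_j<-\theta/(2C)$ for some $j$. One of the sets $\{l:z_l\geq0\}$ and $\{l:z_l<0\}$ has at least $s$ elements. Choose $S$ inside that set, containing $i$ or $j$ respectively. There is no cancellation in $\langle z,a_S\rangle$, and \eqref{eq:span} follows.
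\end{proof}

Apply Lemma~\ref{lem:span} with $|Y|=\min(C,2k_v+1)$ and $s=|Y|-k_v$ to the witnesses of Lemma~\ref{lem:witness}, restricted to $Y$. We find that
\begin{equation}
 \text{any }\kappa_v=\min(C,2k_v+1)\text{ of the distributions }f^{(i)}_v\text{ are linearly independent.} \label{eq:krank}
\end{equation}
Let us call $L_1$ or $L_*$ \emph{full} if its projection onto the unprimed coordinates is all of $\R^C$. The same argument shows that $L_1$ is full if $k_1\geq\lfloor C/2\rfloor$, and that $L_*$ is full if $k_2+\dots+k_V\geq\lfloor C/2\rfloor$.

\begin{lemma}\label{lem:finish}
Suppose that $L_1$ and $L_*$ are full. Let $1\leq s\leq C/2$, and let $\sigma$ be a permutation of $[C]$. Suppose that for every $s$-set $S$, the space $L_1$ contains a nonnegative pair $(a_S,a'_S)$ with supports $S$ and $\sigma(S)$. Then the two instances agree up to $\sigma$.
\end{lemma}
\begin{proof}
Relabel so that $\sigma$ is the identity, and let $e_j$ be the unit vectors. By fullness, there are matrices $M$ and $N$ with $(e_j,Me_j)\in L_1$ and $(e_j,Ne_j)\in L_*$ for all $j$. Equation \eqref{eq:pairing} gives $M^{\mathsf T}N=I$. It also gives $N^{\mathsf T}a'=a$ on $L_1$ and $M^{\mathsf T}b'=b$ on $L_*$. Hence $a'=Ma$ and $b'=Nb$ throughout these spaces.

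Row $l$ of $M$ annihilates every $a_S$ with $l\notin S$. Since $2s-1\leq C-1$, these vectors span $\{a:a_l=0\}$ by Lemma~\ref{lem:span}. Thus $M$ is diagonal. The sure event shows that $M$ fixes the all-ones vector, so $M=N=I$. Now $a'=a$ identifies the distributions of $x_1$, and $b'=b$ identifies the weights and the distributions of the other variates.
\end{proof}

\subsection{Rigidity of set inclusion}
\begin{lemma}\label{lem:rigid}
Let $1\leq r<n\leq C-1$. Suppose that subsets $F(S)$ and $H(R)$ of $[C]$ are assigned to all the $r$-sets $S$ and all the $n$-sets $R$, in such a way that
\begin{equation}
 F(S)\subset H(R)\iff S\subset R\,. \label{eq:incl}
\end{equation}
Assume that one of the following holds:
\begin{enumerate}
 \item[(a)] $F$ is a bijection onto the $r$-sets, or $H$ is a bijection onto the $n$-sets;
 \item[(b)] $r=n-1$ and $n\in\{\lfloor C/2\rfloor,\lceil C/2\rceil\}$;
 \item[(c)] $r\leq C/2$ and $n-r>e(C)$.
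\end{enumerate}
Then there is a permutation $\sigma$ with $F(S)=\sigma(S)$ and $H(R)=\sigma(R)$ for all $S$ and $R$.
\end{lemma}
\begin{proof}
If $S\neq S'$, some $n$-set contains $S'$ but not $S$, and so $F(S)\not\subset F(S')$. If $R\neq R'$, some $r$-set lies in $R$ but not in $R'$, and so $H(R)\not\subset H(R')$. Thus both maps are injective, with pairwise incomparable values.

\emph{Case (a).} If $F$ is a bijection, then $H(R)$ contains exactly $\binom nr$ sets of size $r$, so $|H(R)|=n$. Next, a set of size $u$ lies in $\binom{C-u}{C-n}$ sets of size $n$, and this number strictly decreases with $u$ until it vanishes. So if $H$ is a bijection, then $|F(S)|=r$. In both cases, both maps are bijections.

Counting the $n$-sets which contain both $S$ and $S'$ now shows that $|S\cup S'|=r+1$ if and only if $|F(S)\cup F(S')|=r+1$. Hence $F$ is an automorphism of the Johnson graph. It cannot involve complementation: the $r$-subsets of $R$ have empty intersection, so we would get $H(R)=[C]$. Thus $F$ is induced by a permutation $\sigma$. Finally, $H(R)$ contains $\sigma(R)$ and has the same size.

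\emph{Case (b).} By Sperner's theorem, $H$ is a bijection onto the $n'$-sets for some $n'\in\{\lfloor C/2\rfloor,\lceil C/2\rceil\}$. If $n'=n$, case (a) applies. Otherwise $n'=C-n=n\pm1$. By \eqref{eq:incl}, $F(S)$ lies in exactly $C-n+1$ sets of size $n'$, and this number is $n$ or $n+2$. On the other hand, a set of size $u$ lies in $\binom{C-u}{n}$ sets of size $n'$. The possible values are $0,1,n+1,\binom{n+2}{2},\dots$. Since $n\geq2$, this list contains neither $n$ nor $n+2$, a contradiction.

\emph{Case (c).} Put $d=n-r$ and fix $S$. For each $i\notin S$, choose an $r$-set $S_i\subset S\cup\{i\}$ containing $i$, and define $E_i=F(S_i)\setminus F(S)$.

We claim that the sets $E_i$ are $d$-cover-free. Let $J$ be a set of at most $d$ indices outside $S\cup\{i\}$. Since $n\leq C-1$, there is an $n$-set $R\supset S\cup J$ with $i\notin R$. Then $H(R)$ contains $F(S)$ and every $F(S_j)$ with $j\in J$, but does not contain $F(S_i)$. So $E_i\not\subset\bigcup_{j\in J}E_j$, as claimed.

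This family has $C-r$ members on $C-|F(S)|$ points. If $|F(S)|>r$, then adding $r$ singletons on new points gives a $d$-cover-free family with $C$ members on at most $C-1$ points. This contradicts $d>e(C)$. Hence $|F(S)|\leq r$ for every $S$. As $r\leq C/2$, each of the $\binom Cr$ terms in the LYM inequality for the sets $F(S)$ is at least $\binom Cr^{-1}$, with equality only if $|F(S)|=r$. Therefore $F$ is a bijection onto the $r$-sets, and case (a) applies.
\end{proof}

\subsection{Bivariate case $(V=2)$}\label{app:bivariate}
Assume \eqref{eq:total} and \eqref{eq:balance}, with $k_1\geq k_2$. Both $L_1$ and $L_*$ are full. Put
\[
 n=\min(k_2,\lceil C/2\rceil)\,,\qquad r=n-1\,.
\]
Then $n\in\{\lfloor C/2\rfloor,\lceil C/2\rceil\}$. Moreover, $C-r\leq k_1$. If $n=k_2$, this is \eqref{eq:total}. If $n=\lceil C/2\rceil$, it follows from $k_1>C/2$. In particular $r\geq1$, and clearly $r\leq C/2$.

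For each $r$-set $S$, choose a witness $(a_S,a'_S)\in L_1$ for $[C]\setminus S$, and let $F(S)$ be the support of $a'_S$. For each $n$-set $R$, choose a witness $(b_R,b'_R)\in L_*$ for $R$, and let $H(R)$ be the zero set of $b'_R$. By nonnegativity and \eqref{eq:pairing},
\begin{equation}
 S\subset R\iff\langle a_S,b_R\rangle=0\iff\langle a'_S,b'_R\rangle=0\iff F(S)\subset H(R)\,. \label{eq:zeros}
\end{equation}
Lemma~\ref{lem:rigid}(b) shows that $F$ is induced by a permutation, and Lemma~\ref{lem:finish} completes the proof.

\subsection{Three or more variates $(V\geq3)$}
Assume \eqref{eq:total} and \eqref{eq:balance}. Let $k_1$ be the largest entry, and put $K'=K-k_1$, so that $2K'\geq C-1$. We first check when the numbers in \eqref{eq:krank} satisfy
\begin{equation}
 \sum_v(\kappa_v-1)=\sum_v\min(C-1,2k_v)\geq2C-1\,. \label{eq:kruskal}
\end{equation}
If $2k_1\leq C-1$, the sum is $2K\geq2C$. Otherwise its first term is $C-1$. If another term also equals $C-1$, then a third term gives \eqref{eq:kruskal}. If not, the sum is $C-1+2K'$. So \eqref{eq:kruskal} holds except possibly when
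\begin{equation}
 C=2n+1\,,\qquad K'=n\,,\qquad k_1\geq n+1\,. \label{eq:border}
\end{equation}

Suppose that \eqref{eq:kruskal} holds. For each $v$, choose finitely many events whose pairs span $L_v$, and take the finite partition which they generate. The cell probabilities of $\P$ form a $V$-way array, and \eqref{eq:krank} remains true for its factors. By the Kruskal--Sidiropoulos--Bro theorem, the two instances give the same rank-one terms. After relabeling, summing over cells shows that their weights and cell probabilities agree. The cells span $L_v$, so the distributions agree on all events.

It remains to treat \eqref{eq:border}. Both $L_1$ and $L_*$ are full. Put $m=k_3+\dots+k_V$, so that $k_2+m=n$ and $1\leq k_2,m\leq n-1$. We make the following choices.
\begin{itemize}
 \item For each $n$-set $S$, take a witness in $L_1$ for $[C]\setminus S$. Let $F(S)$ be the support of its primed half.
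 \item For each $k_2$-set $R_2$, take a witness in $L_2$ for $R_2$. Let $Z_2(R_2)$ be the zero set of its primed half.
 \item For each $m$-set $R_3$, split $R_3$ into parts of sizes $k_3,\dots,k_V$, and multiply witnesses for these parts by each other and by the weights. Let $Z_3(R_3)$ be the zero set of the primed product.
\end{itemize}
For disjoint $R_2$ and $R_3$, the argument of \eqref{eq:zeros} gives
\begin{equation}
 F(S)\subset Z_2(R_2)\cup Z_3(R_3)\iff S=R_2\cup R_3\,. \label{eq:union}
\end{equation}
The sets $F(S)$ are therefore pairwise incomparable. By Sperner's theorem, $F$ is a bijection onto the $n'$-sets, with $n'\in\{n,n+1\}$. The union $Z_2(R_2)\cup Z_3(R_3)$ contains exactly one $n'$-set, so it equals $F(R_2\cup R_3)$.

In particular, $Z_2(R_2)\subset F(R)$ for each of the $\binom{C-k_2}{n+1}$ sets $R\supset R_2$ of size $n$. A set with more than $k_2$ elements lies in at most $\binom{C-k_2-1}{C-n'}$ sets of size $n'$. This is too few, since $C-n'\in\{n,n+1\}$ and
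\[
 \binom{C-k_2}{n+1}=\binom{C-k_2-1}{n+1}+\binom{C-k_2-1}{n}\,,
\]
with both terms positive. Hence $|Z_2(R_2)|\leq k_2$, and in the same way $|Z_3(R_3)|\leq m$. It follows that $n'=n$ and $|Z_2(R_2)|=k_2$.

The sets $R_2$ and $Z_2(R_2)$ thus lie in equally many $n$-sets, so $Z_2(R_2)\subset F(R)$ if and only if $R_2\subset R$. Lemma~\ref{lem:rigid}(a), applied to the pair of maps $(Z_2,F)$, shows that $F$ is induced by a permutation. Lemma~\ref{lem:finish} with $s=n$ completes the proof of Theorem~\ref{th:main}. \qed

\section{Proof of Theorem \ref{th:rank}}\label{app:rank}
\emph{Part (a).} We may assume $k_x\geq k_y$. The full-rank assumption says that $L_1$ and $L_*$ are full. Put $r=C-k_x$ and $n=k_y$, so that $1\leq r<C/2$, $n\leq C-1$ and $n-r>e(C)$. Define $F$ and $H$ as in Appendix~\ref{app:bivariate}. They satisfy \eqref{eq:zeros}, and the claim follows from Lemmas~\ref{lem:rigid}(c) and \ref{lem:finish}.

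\emph{Part (b).} If $e(C)=0$, use the second construction of Section~\ref{sec:counter} with the profile $(C-1,1)$. Its factors are proportional to the identity matrix and to the all-ones matrix minus the identity, so it has full rank.

Now let $d=e(C)\geq1$, and take a $d$-cover-free family of $C$ sets on $C-1$ points. Choose a minimal subfamily with more members than points in its union, and let $p$ be its number of members. Delete one member. By minimality and Hall's marriage theorem, the remaining $p-1$ members have a system of distinct representatives, and their union is the whole union of the subfamily. They are not all singletons, since otherwise the deleted member would contain one of them.

Add singletons on new points to obtain a $d$-cover-free family $E_1,\dots,E_C$ on $C$ points, with a system of distinct representatives. Let $f^{(i)}_y$ have support exactly $E_i$, with almost all its mass on the representative of $E_i$. These distributions are linearly independent. Let $f^{(i)}_x=\delta_i$ and $w_i=1/C$. The resulting instance has full rank and the profile $(C-1,d)$. Conditioning on the value of $y$ gives another $C$-component instance with the same $\P$, in which all the distributions of $y$ are point masses. It differs from the first, because some $E_i$ is not a singleton. \qed

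\section{Proof of Theorem \ref{th:stable}}\label{app:stable}
Abbreviate $f_i=f^{(i)}_x$ and $g_i=f^{(i)}_y$, and similarly for the primed instance. Put $\eta=\epsilon+\delta$ and $\theta=\omega\tau^2/(2C)$. The symbols $\lesssim$ and $O(\cdot)$ hide factors bounded by an absolute power of $C/(\omega\tau)$. We may assume that $\eta$ is smaller than any fixed inverse power of $C/(\omega\tau)$, since otherwise the conclusion holds after increasing $c$. In particular, we assume $C\epsilon+\delta<\theta^2$.

\subsection{Matching the labels}
Let $r=\lceil C/2\rceil-1=C-k$ and $s=\lfloor C/2\rfloor$, so that $1\leq r\leq s$ and $r+s=C-1$. Let $S$ be an $r$-set. For each $i\in S$, take an event from \eqref{eq:approx} with $R=[C]\setminus S$. The union $A_S$ of these events satisfies
\[
 f_i(A_S)\geq\tau\quad(i\in S)\,,\qquad f_j(A_S)\leq C\epsilon\quad(j\notin S)\,.
\]
The complement of an $s$-set $T$ has at most $k$ elements, so we can construct events $B_T$ for the variate $y$ with the same properties. Then $\P'(A_S\times B_T)$ is at least $\omega\tau^2-\delta\geq C\theta$ if $S$ meets $T$, and at most $C\epsilon+\delta<\theta^2$ otherwise. Define
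\[
 F(S)=\{l:w'_lf'_l(A_S)\geq\theta\}\,,\qquad G(T)=\{l:g'_l(B_T)\geq\theta\}\,.
\]
If $S$ meets $T$, some primed component contributes at least $\theta$ to $\P'(A_S\times B_T)$, and it lies in $F(S)\cap G(T)$. If $S$ and $T$ are disjoint, no such common element can exist. Lemma~\ref{lem:rigid}(b) therefore applies with $n=r+1$ and $H(R)=[C]\setminus G([C]\setminus R)$. After relabeling, $F(S)=S$ and $G(T)=T$. In particular, all $w'_l\geq\theta$.

If $l\notin S$, choose $T\ni l$ disjoint from $S$. This gives $f'_l(A_S)\leq(C\epsilon+\delta)/\theta^2\lesssim\eta$. Similarly, $g'_l(B_T)\lesssim\eta$ for $l\notin T$. For both instances and both variates, the vectors of probabilities of these events are thus within $O(\eta)$ of vectors satisfying the hypotheses of Lemma~\ref{lem:span}. Taking $Y=[C]$ in that lemma, and using that $\eta$ is small, we get
\begin{equation}
 \|z\|_\infty\lesssim\Big\|\sum_iz_ih_i\Big\|\qquad\forall z\in\R^C\,,\quad h\in\{f,g,f',g'\}\,. \label{eq:cond}
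\end{equation}

\subsection{Recovering the components}
Fix $i$ and $l\neq i$. For each $s$-set $T\not\ni l$, let $b_T$ have the entries $g_j(B_T)$ for $j\in T$, and zero elsewhere. Lemma~\ref{lem:span} applies on $Y=[C]\setminus\{l\}$, because $2s-1\leq C-1$. Inequality \eqref{eq:span} says that the convex hull of the vectors $\pm b_T$ contains the $\ell_1$ ball of radius $\theta^2/(2C)$ in $\R^Y$. Hence
\[
 e_i=\sum_{T\not\ni l}\lambda_Tb_T\,,\qquad\sum_T|\lambda_T|\leq2C/\theta^2\,.
\]
The function $\psi=\sum_T\lambda_T\mathbf 1_{B_T}$ then satisfies
\[
 \int\psi\,dg_i=1+O(\eta)\,,\qquad\int\psi\,dg_j=O(\eta)\quad(j\neq i)\,,\qquad\int\psi\,dg'_l=O(\eta)\,.
\]
Integrating $\P-\P'$ against $\psi(y)$ gives
\begin{equation}
 \Big\|w_if_i-\sum_m\gamma^{(l)}_mf'_m\Big\|\lesssim\eta\,,\qquad\text{where}\quad\gamma^{(l)}_m=w'_m\int\psi\,dg'_m\,, \label{eq:expand}
\end{equation}
and $|\gamma^{(l)}_l|\lesssim\eta$.

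By \eqref{eq:cond} and \eqref{eq:expand}, the vectors $\gamma^{(l)}$ for different choices of $l\neq i$ differ by $O(\eta)$. For any one of them, every coordinate except the $i$-th is therefore $O(\eta)$. So $\|w_if_i-\gamma f'_i\|\lesssim\eta$ for some scalar $\gamma$. Comparing total masses gives $\gamma=w_i+O(\eta)$, and hence $\|f_i-f'_i\|\lesssim\eta$.

The same argument with the events $A_S$, using $2r-1\leq C-1$, gives $\|g_i-g'_i\|\lesssim\eta$. Finally, comparing the marginals of $x$ gives $\|\sum_i(w_i-w'_i)f_i\|\lesssim\eta$, and \eqref{eq:cond} bounds the differences of the weights. \qed

\end{document}
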